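# STABILITY OF LOCAL MINIMIZERS OF REGULARIZED LEAST SQUARES: HOW ROUGH CAN THE DIRECTIONAL GRADIENTS BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider least squares with an injective operator and data in $\mathbb R^q$, regularized by a sum of potentials. Each potential is $\mathcal C^m$, $m\ge2$, away from one point and has a gradient of sublinear growth. Durand and Nikolova proved that all local minimizers are stable for data outside a closed negligible set, assuming Lipschitz directional gradients at the singular points. We replace the Lipschitz condition by Hölder conditions with exponents $\alpha_i$. The outcome depends on a number $\sigma$, obtained by adding the quantities $(1-\alpha_i)/(1+\alpha_i)$ over certain rigid configurations of the difference operators. The conclusion holds if $\sigma<1$. If $\sigma>1$, it fails for potentials arbitrarily close to the Euclidean norm: the data giving a segment of local minimizers can be dense in a ball. For $\sigma=1$ it holds under little-Hölder conditions, and the ordinary Hölder case is left open. For all exponents, the largest possible Hausdorff dimension of the closure of the unstable data is exactly $q-1+\min\{1,\max\{\sigma,1/(m-1)\}\}$. For the discrete gradient of an $N\times N$ image with Neumann boundary conditions, the critical common exponent is $1-2/((N-1)^2+1)$.

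**Key words.** stability analysis, regularized least squares, nonconvex regularization, Sard's theorem, Hausdorff dimension, total variation

## 1. Introduction.

We study the local minimizers in $x\in\mathbb R^p$ of

$$\mathcal E(x,y)=\|Lx-y\|^2+\sum_{i=1}^r\varphi_i(G_ix) \tag{1}$$

as the data $y\in\mathbb R^q$ vary. The operators $L:\mathbb R^p\to\mathbb R^q$ and $G_i:\mathbb R^p\to\mathbb R^s$ are linear, and $G_i\ne0$. Each potential $\varphi_i$ is continuous on $\mathbb R^s$ and $\mathcal C^m$ outside a point $\theta_i$, where $2\le m\le\infty$. The standard example is total variation, where $G_ix$ is the discrete gradient at pixel $i$ and $\varphi_i$ is the Euclidean norm.

Durand and Nikolova [4, Theorem 4.2] showed that, for $y$ outside a closed negligible set, every local minimizer is strict and depends smoothly on $y$. Besides the injectivity of $L$ and a growth condition, they assume that the limit of $\nabla\varphi_i$ at $\theta_i$ is a Lipschitz function of the direction of approach. We determine how much of this last assumption is needed.

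The answer depends on how the operators $G_i$ overlap. For potentials acting on disjoint pairs of coordinates, the assumption can be deleted. For potentials acting on overlapping pairs, or on the discrete gradient of an image, the losses of regularity add up. As a result, no common Hölder exponent below $1$ works for images of all sizes. Theorem 4.1 gives the threshold and the exact worst-case dimension for every injective $L$ and every choice of the $G_i$ and $\theta_i$.

Later work on stability uses other structure. Drusvyatskiy, Ioffe and Lewis [3] prove generic stability for semialgebraic functions. They also give a $\mathcal C^1$ convex counterexample outside that class, but it is not piecewise $\mathcal C^2$. Vaiter et al. [11] treat convex partly smooth regularizers under an o-minimality assumption. Recent pointwise criteria for convex regularizers are in [9]. These results do not cover the potentials considered here.

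Our examples rely on the fact that the gradient of a positively homogeneous $\mathcal C^1$ function can have a large image. The closest precedent known to us is Buczolich's $\mathcal C^1$ function of two variables whose set of tangent planes has nonempty interior [2]. We need a version with optimal exponents, in which the function is a sum of terms, each depending on a prescribed pair of linear forms and having its own regularity. The idea of filling space with a sum of planar sets that carry digits of different weights appears in Stong [10] and Badger–Palmer [1]. Here the planar sets must also consist of tangent lines to graphs. Our notion of rigidity is modelled on parallel redrawings of frameworks [12].

## 2. Motivation and definitions.

The following set was introduced in [4].

DEFINITION 2.1. *A point $y$ belongs to $\Omega$ if, for each local minimizer $\hat x$ of $\mathcal E(\cdot,y)$, there is a $\mathcal C^{m-1}$ map $\mathcal X$ near $y$ such that $\mathcal X(y)=\hat x$ and each $\mathcal X(y')$ is a strict, isolated local minimizer of $\mathcal E(\cdot,y')$.*

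We are interested in the closure $\overline{\Omega^c}$. It consists of the data that are unstable or can be made so by an arbitrarily small error.

Write $\mathcal N(z)=z/\|z\|$, and let $\Pi_T$ be the orthogonal projection onto $T$. Hausdorff dimension is denoted by $\dim_H$, "negligible" refers to Lebesgue measure, and $1/(m-1)=0$ if $m=\infty$. We keep the labels of the hypotheses in [4].

H1. *$L$ is injective.*

H3. *$\|\nabla\varphi_i(z)\|=o(\|z\|)$ as $\|z\|\to\infty$.*

H4. *There is a map $g_i$ on the unit sphere, the directional gradient, such that $\nabla\varphi_i(\theta_i+z_k)\to g_i(u)$ whenever $z_k\to0$ and $\mathcal N(z_k)\to u$.*

Extend $g_i$ by $g_i(z)=g_i(\mathcal N(z))$. Put $h_i(z)=z\cdot g_i(z)$ and $h_i(0)=0$.

LEMMA 2.2. *Under H4, $g_i$ is continuous, and $\nabla\varphi_i(\theta_i+z)-g_i(z)\to0$ as $z\to0$. The function $h_i$ is the one-sided directional derivative of $\varphi_i$ at $\theta_i$. It is $\mathcal C^1$ off the origin, with gradient $g_i$.*

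*Proof.* Let $u_k\to u$ on the sphere. Choose $0<t_k<1/k$ with $\|\nabla\varphi_i(\theta_i+t_ku_k)-g_i(u_k)\|<1/k$. Then H4 gives $g_i(u_k)\to g_i(u)$. The second assertion follows by compactness of the sphere. Integration along rays shows that $(\varphi_i(\theta_i+tz)-\varphi_i(\theta_i))/t\to h_i(z)$ as $t\searrow0$. The gradients of these functions converge to $g_i$ locally uniformly off the origin. □

In particular, the uniform convergence assumed in [4] as H6 follows from H4. Let $\omega_i$ be the modulus of continuity of $g_i$ on the sphere. For $\alpha=(\alpha_1,\dots,\alpha_r)\in[0,1]^r$ we consider two conditions.

H5($\alpha$). *$\omega_i(\delta)=O(\delta^{\alpha_i})$ for every $i$.*

H5°($\alpha$). *H5($\alpha$) holds, and $\omega_i(\delta)=o(\delta^{\alpha_i})$ as $\delta\to0$ whenever $\alpha_i<1$.*

Hypothesis H5 of [4] is the case $\alpha=(1,\dots,1)$. When $\alpha_i=0$, neither condition restricts $\varphi_i$.

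For $I\subset\{1,\dots,r\}$, set

$$\Theta_I=\{x: G_ix=\theta_i\iff i\in I\},\qquad T_I=\bigcap_{i\in I}\operatorname{Ker}G_i .$$

If $\Theta_I$ is nonempty, it is open in an affine space with direction $T_I$. For $u\notin T_I$, put $J(I,u)=\{i\in I:G_iu=0\}$.

DEFINITION 2.3. *Let $\Theta_I\neq\emptyset$, $u\notin T_I$ and $J=J(I,u)$. The pair $(I,u)$ is rigid if*

$$\{v: G_iv\in\mathbb R\,G_iu\ \text{ for all } i\in I\}=T_I\oplus\mathbb Ru. \tag{2}$$

*An angular form of the pair is a linear form $v\mapsto e\cdot G_iv$ on $T_J$, labelled by an index $i\in I\setminus J$, with $e\perp G_iu$. Its weight is*

$$\beta_i=\frac{1-\alpha_i}{1+\alpha_i}.$$

*The number $\sigma$ is the largest total weight of a linearly independent family of angular forms of a rigid pair. It is $0$ if there is no such family.*

The left side of (2) is the common kernel of the angular forms. So a pair is rigid exactly when these forms have rank $\dim T_J-\dim T_I-1$. Let $d$ be the largest value of $\dim T_J-\dim T_I$ over rigid pairs, with $d=1$ if there are none. If all exponents equal $\alpha_1$, then

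$$\sigma=(d-1)\frac{1-\alpha_1}{1+\alpha_1},\qquad\text{and}\qquad\sigma\le1\iff\alpha_1\ge1-\frac2d .$$

In the following examples, $\theta_i=0$.

EXAMPLE 1. If every $G_i$ has rank one, all angular forms vanish, and $\sigma=0$. If $r=1$ and $G_1$ is the identity, then $\sigma=(p-1)\beta_1$.

EXAMPLE 2. Let $G_ix=(x_{2i-1},x_{2i})$. The blocks can be rescaled separately, so rigidity means that $I\setminus J$ is a singleton. Hence $\sigma=\max_i\beta_i\le1$.

Now let $G_ix=(x_i,x_{i+1})$ for $1\le i<p$. Take all indices in $I$ and $u=(1,\dots,1)$. The angular forms $v_i-v_{i+1}$ are independent and the pair is rigid. When $s=2$, each index contributes at most one form to an independent family. Hence $\sigma=\sum_i\beta_i$.

EXAMPLE 3. For an $N\times N$ image, $N\geq2$, let

$$G_{ab}x=(x_{a+1,b}-x_{ab},\ x_{a,b+1}-x_{ab}).$$

Differences leaving the grid are replaced by zero, and the index $(N,N)$ is omitted. We claim that

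$$\sigma=\sum_{a,b<N}\beta_{ab}. \tag{3}$$

The boundary operators have rank one, so the right side is an upper bound.

For the reverse inequality, take all indices in $I$, so that $T_I$ consists of the constant images. Let $u$ be $0$ on row $N$ and $1$ on the rest of column $N$. Give the other pixels distinct values outside $\{0,1\}$. Then $T_J$ consists of the images that are constant on each of those two boundary sets, so $\dim T_J-\dim T_I=(N-1)^2+1$.

For $a,b<N$, the vector $G_{ab}u$ is not parallel to $(1,1)$. The corresponding angular form therefore has a nonzero coefficient at $v_{ab}$. Ordered by $a+b$, these $(N-1)^2$ forms are triangular, hence independent on $T_J$. The pair is rigid, and (3) follows.

We assume H1 from now on. Put

$$F_I(x)=\|Lx\|^2+\sum_{i\notin I}\varphi_i(G_ix),\qquad F=F_\emptyset,\qquad \xi=2L^Ty .$$

Then $\mathcal E(x,y)=F(x)-\xi\cdot x+\|y\|^2$, and $F_I$ is $\mathcal C^m$ near $\Theta_I$. The map $y\mapsto\xi$ is a linear surjection. Taking preimages under it commutes with closure, preserves negligibility and nonempty interior, and adds $q-p$ to the Hausdorff dimension of a nonempty set. We can therefore work with $\xi$.

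We call the potentials *$\varepsilon$-close to the norm* if $\varphi_i(\theta_i)=0$ and

$$\|\nabla\varphi_i(z)-\mathcal N(z-\theta_i)\|\le\varepsilon\qquad\text{for all } i \text{ and } z\ne\theta_i.$$

This implies H3.

## 3. The $\mathcal C^m$-smooth pieces of the objective function.

Define

$$A_I=\{\xi:\ \exists x\in\Theta_I,\ \ \xi-\nabla F_I(x)\perp T_I,\ \ \nabla^2(F_I|_{\Theta_I})(x)\text{ is singular}\},$$

with $A_I=\emptyset$ if $T_I=\{0\}$. The size of these sets is governed by a classical theorem. The example in this section adapts the usual Cantor construction showing that theorem to be sharp.

THEOREM 3.1 (Federer [6, 3.4.3]). *Let $k\geq1$. The critical values of a $\mathcal C^k$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ have zero Hausdorff measure in dimension $n-1+1/k$.*

LEMMA 3.2. *Let $\varphi$ and $\psi$ be $\mathcal C^m$ near $z_0$, with the same value and gradient at $z_0$. There is a $\mathcal C^m$ modification of $\varphi$, supported in an arbitrarily small ball around $z_0$, which equals $\psi$ near $z_0$ and changes the gradient by arbitrarily little.*

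*Proof.* Add $\chi((z-z_0)/\eta)(\psi-\varphi)(z)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. The gradient of this term is $O(\eta)$. □

PROPOSITION 3.3. *(i) Each $A_I$ is negligible and has dimension at most $p-1+1/(m-1)$.*

*(ii) For every $\varepsilon>0$ there are potentials $\varepsilon$-close to the norm, equal to $\|z-\theta_i\|$ near $\theta_i$, for which $\dim_H\Omega^c\ge q-1+1/(m-1)$.*

*Proof.* For (i), apply Theorem 3.1 to $\Pi_{T_I}\nabla F_I:\Theta_I\to T_I$.

For (ii), suppose first that $k=m-1$ is finite. Let $K$ be the negligible symmetric Cantor set with left endpoint $0$ whose $2^j$ gaps of generation $j\geq0$ have length $a_j=2^{-j}(j+1)^{-2}$. In each such gap place a rescaled copy of a fixed smooth nonnegative bump, with integral $\Delta_j=a_j^k(j+1)^{-2}$. The sum of the bumps of generation $j$ has $\mathcal C^{k-1}$ norm $O((j+1)^{-2})$.

The sum of all the bumps is therefore $f''$ for a convex $f\in\mathcal C^m$ with $f(0)=f'(0)=0$, and $f''=0$ on $K$. The set $f'(K)$ is a symmetric Cantor set whose $2^j$ intervals of generation $j$ have length

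$$\sum_{l\ge j}2^{l-j}\Delta_l=2^{-jk+o(j)}.$$

By the mass distribution principle, $f'(K\cap[0,\eta])$ has dimension $1/k$ for every $\eta>0$. If $m=\infty$, take instead $f=0$ and $K=\{0\}$.

Choose $\bar x\in\Theta_\emptyset$ and $e$ with $G_1^Te\ne0$. There are linear coordinates $(t,v')$ on $\mathbb R^p$ with $t=e\cdot G_1v$ and $\|Lv\|^2=\kappa t^2+\|v'\|^2$. Start from $\varphi_i(z)=\|z-\theta_i\|$. By Lemma 3.2, replace each $\varphi_i$ near $G_i\bar x$ by its tangent affine function. For $i=1$, also add $f(t)-\kappa t^2$, with $t=e\cdot(z-G_1\bar x)$. For small $v$ we obtain

$$F(\bar x+v)=F(\bar x)+\xi_0\cdot v+f(t)+\|v'\|^2 .$$

Let $t\in K$ and $v'$ be small, and put $\xi=\nabla F(\bar x+v)$. Then $\bar x+v$ is a local minimizer with singular Hessian. No $\mathcal C^1$ map $\mathcal X$ as in Definition 2.1 passes through it, since differentiating $\nabla F(\mathcal X(y))=2L^Ty$ would make that Hessian surjective. These $\xi$ form a set of dimension $p-1+1/(m-1)$. □

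## 4. The nonsmooth points of the objective function.

The main result is the following.

THEOREM 4.1. *Fix an injective $L$, nonzero operators $G_i$, points $\theta_i$, an order $2\le m\le\infty$ and exponents $\alpha\in[0,1]^r$.*

*(i) If the potentials satisfy H3, H4 and H5($\alpha$), then*

$$\dim_H\overline{\Omega^c}\le q-1+\min\Big\{1,\ \max\Big\{\sigma,\frac1{m-1}\Big\}\Big\}. \tag{4}$$

*Moreover, $\overline{\Omega^c}$ is negligible if $\sigma<1$, or if $\sigma=1$ and H5°($\alpha$) holds.*

*(ii) For every $\varepsilon>0$ there are potentials $\varepsilon$-close to the norm, satisfying H3, H4 and H5°($\alpha$), for which equality holds in (4).*

*(iii) If $\sigma>1$, the potentials in (ii) can be chosen $\mathcal C^\infty$ off $\theta_i$ and such that the data $y$ for which $\mathcal E(\cdot,y)$ has a nontrivial segment of local minimizers are dense in a ball.*

COROLLARY 4.2. *The set $\overline{\Omega^c}$ is negligible for all potentials satisfying H3, H4 and H5°($\alpha$) if and only if $\sigma\le1$. In particular, H3 and H4 alone suffice if and only if $d\le2$.*

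For the images of Example 3, the critical common exponent is $1-2/((N-1)^2+1)$. It is already $3/5$ for a $3\times3$ image. If all other directional gradients are Lipschitz, one pixel may have a merely continuous directional gradient. Two pixels with $a,b<N$ and exponents below $1/3$ allow a counterexample.

REMARK 1. We do not know whether $\overline{\Omega^c}$ must be negligible when $\sigma=1$ and only H5($\alpha$) holds. The dimension formula has no such exception. Our examples concern local minimizers, and we make no claim about global ones.

The theorem follows from five statements, whose proofs are in the appendix. For $\Theta_I\ne\emptyset$, let $B_I$ be the set of $\xi$ for which there are $x\in\Theta_I$ and $u\notin T_I$ such that, with $J=J(I,u)$,

$$\xi-\nabla F_I(x)-\sum_{i\in I\setminus J}G_i^Tg_i(G_iu)\ \perp\ T_J. \tag{5}$$

Put $Z=\bigcup_I(A_I\cup B_I)$, the union being over the $I$ with $\Theta_I\neq\emptyset$.

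PROPOSITION 4.3. *Under H3 and H4, the set $Z$ is closed, and $2L^Ty\notin Z$ implies $y\in\Omega$.*

The next lemma explains why only rigid pairs enter the definition of $\sigma$.

LEMMA 4.4. *Every $\xi\in B_I$ satisfies (5) with a rigid pair $(I,u)$.*

PROPOSITION 4.5. *Under H4 and H5($\alpha$), $\dim_HB_I\le p-1+\sigma$. If $\sigma=1$ and H5°($\alpha$) holds, then $B_I$ is negligible.*

For the lower bound, let $V$ be a Euclidean space of dimension $n+1\ge2$, and let $u\in V$. Consider linear forms $\ell_j,\mu_j$ on $V$, $1\le j\le n$, such that

$$\ell_1,\dots,\ell_n\ \text{are independent},\qquad \ell_j(u)=0,\qquad\mu_j(u)=1. \tag{6}$$

Put $\mu_0=\mu_1$ and $\ell_j^t=\ell_j-t_j\mu_j$. For small $t\in\mathbb R^n$, the forms $\mu_0,\ell_1^t,\dots,\ell_n^t$ are a basis of $V^*$. The equations $\mu_0(u(t))=1$ and $\ell_j^t(u(t))=0$ define a smooth map with $u(0)=u$. Given $\mathcal C^1$ functions $f_j$ of one variable, the differential of $\sum_j\mu_jf_j(\ell_j/\mu_j)$ at $u(t)$ is

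$$P(t)=\sum_{j=1}^n\Big[f_j'(t_j)\,\ell_j+\big(f_j(t_j)-t_jf_j'(t_j)\big)\mu_j\Big]. \tag{7}$$

In the next proposition and its proof, the exponents are indexed by $j=1,\dots,n$.

PROPOSITION 4.6. *Assume (6). Let $\alpha_j\in[0,1]$, $\beta_j=(1-\alpha_j)/(1+\alpha_j)$ and $\sigma=\sum_j\beta_j>0$. For every $\varepsilon'>0$ there are compactly supported functions $f_j$ with $\|f_j\|_{\mathcal C^1}\le\varepsilon'$ and the following properties.*

*(a) If $\alpha_j=1$, then $f_j$ is smooth. Otherwise the modulus of continuity of $f_j'$ is $o(\delta^{\alpha_j})$.*

*(b) The set $\Gamma=P([-\varepsilon',\varepsilon']^n)$ has dimension at least $n+\sigma$ if $\sigma\le1$, and nonempty interior in $V^*$ if $\sigma>1$.*

The last step turns the points of $\Gamma$ into limits of unstable data. Let $\Xi$ be the set of $\xi$ for which $F(x)-\xi\cdot x$ is constant on a nontrivial segment of local minimizers.

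PROPOSITION 4.7. *Suppose that the number $\sigma$ of Definition 2.3 is positive. For every $\varepsilon>0$ there are potentials $\varepsilon$-close to the norm, $\mathcal C^\infty$ off $\theta_i$ and satisfying H4 and H5°($\alpha$), such that $\dim_H\overline\Xi\ge p-1+\min\{1,\sigma\}$. If $\sigma>1$, they can be chosen so that $\overline\Xi$ has nonempty interior.*

*Proof of Theorem 4.1.* Part (i) follows from Propositions 3.3(i), 4.3 and 4.5. For (ii), use Proposition 3.3(ii) when $\sigma\le1/(m-1)$, and Proposition 4.7 otherwise. Proposition 4.7 also gives (iii). □

## 5. Appendix.

**Proof of Proposition 4.3.** *Stability.* This part follows the scheme of [4, Proposition 4.3]. Let $\xi\notin Z$, and let $\hat x\in\Theta_I$ be a local minimizer of $F(x)-\xi\cdot x$. Since $\xi\notin A_I$, the Hessian of $F_I|_{\Theta_I}$ at $\hat x$ is positive definite. By the implicit function theorem, for $\xi'$ near $\xi$ the restricted problem has a unique local minimizer in a fixed neighborhood of $\hat x$. This minimizer is strict and is a $\mathcal C^{m-1}$ function of $\xi'$.

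The directional derivative

$$D(u)=(\nabla F_I(\hat x)-\xi)\cdot u+\sum_{i\in I}h_i(G_iu)$$

is nonnegative. Suppose that $D(u)=0$ for some $u\notin T_I$, and let $J=J(I,u)$. Then $D|_{T_J}$ is differentiable at $u$ and minimal there. This gives (5), contrary to $\xi\notin B_I$. Hence $D(v)\ge\eta\|v\|$ on $T_I^\perp$ for some $\eta>0$.

Let $x'\in\Theta_I$ be near $\hat x$, let $\xi'$ be near $\xi$, and let $v\in T_I^\perp$ be small and nonzero. By Lemma 2.2, the function $t\mapsto F(x'+tv)-\xi'\cdot(x'+tv)$ has derivative at least $\eta\|v\|/2$ on $(0,2)$. So $x'+v$ is not a local minimizer, and the objective is larger there than at $x'$. The minimizer of the restricted problem is thus a strict, isolated local minimizer of the full problem.

*Closedness.* Let $\xi_k\to\xi$ with $\xi_k\in Z$. We pass to subsequences freely. We may assume that all $\xi_k$ lie in one set $A_I$ or $B_I$, with associated points $x_k\in\Theta_I$. In both cases

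$$\xi_k-\nabla F_I(x_k)\perp T_I. \tag{8}$$

Test (8) against $x_k-x_1$. The gradients $\nabla\varphi_i$ are bounded on bounded sets, so H1 and H3 show that $(x_k)$ is bounded. Let $x_k\to x\in\Theta_{I'}$, where $I'\supset I$.

Suppose that $I'\ne I$. The vectors $w_k=\Pi_{T_{I'}^\perp}(x_k-x)$ are nonzero, and $G_iw_k=G_ix_k-\theta_i$ for $i\in I'$. Let $\mathcal N(w_k)\to u$ and $J'=J(I',u)$. Then $u\notin T_{I'}$ and $J'\supset I$. For $v\in T_{J'}$, relation (8) reads

$$(\xi_k-\nabla F_{I'}(x_k))\cdot v=\sum_{i\in I'\setminus J'}\nabla\varphi_i(\theta_i+G_iw_k)\cdot G_iv .$$

By H4, the limit of this identity is (5) for $(I',u)$. So $\xi\in B_{I'}$.

Suppose that $I'=I$. If $\xi_k\in A_I$, then $\xi\in A_I$ by continuity. If $\xi_k\in B_I$, we may take the associated $u_k$ to be unit vectors of $T_I^\perp$, with $J(I,u_k)=J$ fixed and $u_k\to u$. Then $J'=J(I,u)\supset J$. Testing (5) against $v\in T_{J'}$ and passing to the limit gives $\xi\in B_I$. □

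**Proof of Lemma 4.4.** Among the pairs $(x,u)$ satisfying (5), choose one with $J$ maximal. Suppose that (2) fails. Then there is $v\in T_J$ with $G_iv=c_iG_iu$ for $i\in I\setminus J$, where the $c_i$ are not all equal.

Put $c=\max_i c_i$ and $u'=cu-v$. For $i\in I\setminus J$ we have $G_iu'=(c-c_i)G_iu$. These coefficients are nonnegative, at least one is zero, and at least one is positive. Hence $u'\notin T_I$, the set $J'=J(I,u')$ strictly contains $J$, and $g_i(G_iu')=g_i(G_iu)$ for $i\in I\setminus J'$. The terms of (5) with $i\in J'$ are orthogonal to $T_{J'}$. So $(x,u')$ satisfies (5), which contradicts maximality. □

**Proof of Proposition 4.5.** Fix $J\subset I$. Put $V=T_J\cap T_I^\perp$ and $\dim V=n+1$. Let $U$ be the set of unit vectors $u\in V$ such that $J(I,u)=J$ and $(I,u)$ is rigid. Define

$$g(u)=\Pi_V\sum_{i\in I\setminus J}G_i^Tg_i(G_iu).$$

By Lemma 4.4, $B_I$ is covered by the finitely many sets $\nabla F_I(\Theta_I)+g(U)+T_J^\perp$. Each is a locally Lipschitz image of $\Theta_I\times g(U)\times T_J^\perp$, and the two outer factors have total dimension $p-n-1$. It suffices to prove that $\dim_Hg(U)\le n+\sigma$ and, in the critical case, that $g(U)$ is negligible in $V$.

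If $n=0$, then $U$ is finite, so assume $n\geq1$. By a countable decomposition we may also assume that $\|G_iu\|$ is bounded below on $U$ for $i\in I\setminus J$.

For unit vectors $z,z'$ with $\|z-z'\|\le\delta\le1$, Lemma 2.2 gives

$$|(g_i(z')-g_i(z))\cdot z|=|h_i(z')+g_i(z')\cdot(z-z')-h_i(z)|\le\delta\,\omega_i(\delta). \tag{9}$$

For small $\tau>0$, put $\delta_i=\tau^{1/(1+\alpha_i)}$. Then, for each fixed $C$,

$$\delta_i\ge\tau,\qquad \omega_i(C\delta_i)=O(\tau/\delta_i). \tag{10}$$

Cover $U$ by $O(\tau^{-n/2})$ patches of the form

$$\{\mathcal N(u_0+v):v\in W,\ \|v\|\le\sqrt\tau\},\qquad u_0\in U,\quad W=V\cap u_0^\perp .$$

On one patch, put $P_i=\Pi_{(G_iu_0)^\perp}G_i$. Define a positive definite operator $M$ on $W$ by

$$\|v\|_M^2=v\cdot Mv=\frac{\|v\|^2}{\tau}+\sum_{i\in I\setminus J}\frac{\|P_iv\|^2}{\delta_i^2}.$$

Since $\tau M\ge\mathrm{Id}$, the ball $\|v\|\le\sqrt\tau$ splits into $O(\tau^{n/2}\sqrt{\det M})$ cells of $M$-diameter at most $1$.

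Take $v,v'$ in one cell, and put $u=u_0+v$ and $u'=u_0+v'$. Taylor's formula gives

$$\mathcal N(G_iu)=\mathcal N(G_iu_0)+\frac{P_iv}{\|G_iu_0\|}+O(\tau),$$

so $\|\mathcal N(G_iu')-\mathcal N(G_iu)\|=O(\delta_i)$. By (9) and (10), the differences $\Delta_i=g_i(G_iu')-g_i(G_iu)$ satisfy

$$\|\Delta_i\|=O(\tau/\delta_i),\qquad\Delta_i\cdot G_iu=O(\tau),\qquad\Delta_i\cdot G_iu_0=O(\sqrt\tau).$$

For $w\in W$, split $G_iw$ into $P_iw$ and a multiple of $G_iu_0$. We find that $\Delta=g(u')-g(u)$ satisfies

$$|\Delta\cdot u|\le C\tau,\qquad|\Delta\cdot w|\le C\tau\|w\|_M\quad\text{for all }w\in W.$$

The second inequality places $\Pi_W\Delta$ in the image of a ball of radius $C\tau$ under $M^{1/2}$. The map $\Delta\mapsto(\Delta\cdot u,\Pi_W\Delta)$ has a uniformly bounded inverse, and $M\ge\mathrm{Id}$. So the image of the cell under $g$ is covered by $O(\sqrt{\det M})$ balls of radius $\tau$. Altogether $g(U)$ is covered by $O(\max\det M)$ such balls, the maximum being over patches.

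Write $M=R^TR$. The rows of $R$ are orthonormal coordinates on $W$ divided by $\sqrt\tau$, and angular forms of $(I,u_0)$ divided by the corresponding $\delta_i$. By the Cauchy–Binet formula, $\det M$ is the sum of the squared $n\times n$ minors of $R$. The angular forms in a nonzero minor are independent. If their labels are $i_1,\dots,i_l$, the squared minor is at most

$$C\tau^{-n}\prod_{j=1}^l\frac{\tau}{\delta_{i_j}^2}=C\tau^{-n-\sum_j\beta_{i_j}}\le C\tau^{-n-\sigma}.$$

This proves the dimension bound.

Finally, let $\sigma=1$ and assume H5°($\alpha$). Fix $\Lambda\geq1$, and multiply $\delta_i$ by $\Lambda$ whenever $\alpha_i<1$. For sufficiently small $\tau$, (10) still holds with constants independent of $\Lambda$. Every squared minor involving such an index gains a factor $\Lambda^{-2}$, and the others are $O(\tau^{-n})$. The outer measure of $g(U)$ is therefore at most $C(\tau+\Lambda^{-2})$. Let $\tau\to0$ and then $\Lambda\to\infty$. □

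**Proof of Proposition 4.6.** Order the indices so that $\alpha_j<1$ exactly for $j\le n'$. Since $\sigma>0$, we have $n'\ge1$. Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$.

Choose $0<\eta\le\varepsilon'$ so that, on $[-\eta,\eta]^n$, the forms $\mu_0,\ell^t_1,\dots,\ell_n^t$ are a basis and $3/4\le\mu_j(u(t))\le5/4$. For $j>n'$ put $f_j(z)=\chi(z/\eta)z^2/2$. Its $\mathcal C^1$ norm is at most $\varepsilon'$ if $\eta$ is small.

*Step 1: scales.* The construction starts at a large integer $k_0$. Constants below are independent of $k$ and $k_0$. For $k\ge k_0$, put

$$\nu_k=\frac1{k!},\qquad\lambda_{j,k}=2^k\nu_k^{1/(1+\alpha_j)},\qquad\rho_{j,k}=\frac{\nu_k}{\lambda_{j,k}}.$$

These are the scales of values, lengths and slopes. They satisfy

$$\frac{\nu_k}{\rho_{j,k+1}}=\frac{\nu_k\lambda_{j,k+1}}{\nu_{k+1}}=(k+1)\lambda_{j,k+1}\longrightarrow0. \tag{11}$$

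We take $k_0$ so large that $\lambda_{j,k_0}\le\eta$ and $\sum_{k\ge k_0}2\rho_{j,k}\le\eta$ for all $j$, and $(k_0+1)^{\beta_j}\ge300$ for $j\le n'$.

Put $C_0=24+2n$. At generation $k$ define

$$\gamma_0=24\nu_{k+1},\qquad\gamma_j=\min\Big\{\frac{(k+1)^{\beta_j}}{300}\gamma_{j-1},\ C_0\nu_k\Big\}\quad(1\le j\le n').$$

We suppress the dependence on $k$. The $\gamma_j$ are nondecreasing in $j$, and

$$\gamma_{n'}=\nu_k\min\{24\cdot300^{-n'}(k+1)^{\sigma-1},\ C_0\}. \tag{12}$$

*Step 2: the functions $f_j$ for $j\le n'$.* We build nested intervals, with half-length $\lambda_{j,k}$ at generation $k$, starting from one interval centered at $0$. An interval of generation $k$ has one child for each integer pair $(b,w)$ with

$$|b|\le2\rho_{j,k}/\rho_{j,k+1},\qquad|w|\le3\gamma_j/\gamma_{j-1}.$$

The number of children is at most

$$10(k+1)^{\alpha_j/(1+\alpha_j)}\cdot\frac{7(k+1)^{\beta_j}}{300}\le\frac{(k+1)^{1/(1+\alpha_j)}}4=\frac{\lambda_{j,k}}{2\lambda_{j,k+1}}.$$

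We can therefore place their centers in lexicographic order, at spacing $4\lambda_{j,k+1}$, with the doubled children inside the parent. Raising $w$ by one moves the center by exactly $4\lambda_{j,k+1}$.

If the parent has center $z_0$ and the child $(b,w)$ has center $z_1$, attach to that child the function

$$\chi\Big(\frac{z-z_1}{\lambda_{j,k+1}}\Big)\big(b\rho_{j,k+1}(z-z_0)+w\gamma_{j-1}\big). \tag{13}$$

Let $f_{j,k}$ be the sum of these functions over all intervals of generation $k+1$. The supports are disjoint. On them, the affine factor in (13) is $O(\nu_k)$ and has slope $O(\nu_k/\lambda_{j,k})$. So the derivative of order $l\le2$ of $f_{j,k}$ is $O(\nu_k\lambda_{j,k+1}^{-l})$, and

$$\|f_{j,k}\|_{\mathcal C^{1,\alpha_j}}\le C\nu_k\lambda_{j,k+1}^{-1-\alpha_j}\le C(k+1)2^{-k}.$$

Put $f_j=\sum_{k\ge k_0}f_{j,k}$. This series of smooth functions converges in $\mathcal C^{1,\alpha_j}$, which gives (a). Its norm is at most $\varepsilon'$ when $k_0$ is large. The partial sum $\sum_{l<k}f_{j,l}$ is affine on every interval of generation $k$.

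*Step 3: approximation of a target.* Fix $\zeta\in V^*$. A state at generation $k$ consists of a number $c$ and a point $t\in[-\eta,\eta]^n$, where $t_j$ is the center of an interval of generation $k$ for each $j\le n'$.

For $j\le n'$, write the partial sum on that interval as $Az+B$, and put $\pi_j=A\ell_j+B\mu_j$. For $j>n'$, put $\pi_j=t_j\ell_j-t_j^2\mu_j/2$. We maintain the conditions

$$\zeta-c\mu_0-\sum_{j=1}^n\pi_j=a_0\mu_0+\sum_{j=1}^na_j\ell_j^t,\qquad|a_0|\le24\nu_k,\quad|a_j|\le2\rho_{j,k}. \tag{14}$$

At generation $k_0$, with $c=0$ and $t=0$, they hold for all $\zeta$ in a neighborhood $\mathcal O$ of the origin.

Assume (14). For $j\le n'$, round $a_j/\rho_{j,k+1}$ toward zero to an integer $b_j$. Then $a_j'=a_j-b_j\rho_{j,k+1}$ satisfies $|a_j'|\le\rho_{j,k+1}$. Let $t_j'$ be the center of the child $(b_j,w_j)$, with $w_j$ still to be chosen. For $j>n'$, put $t_j'=t_j+a_j$. By the choice of $k_0$, these points stay in $[-\eta,\eta]$. Finally put $c'=c+w_0\gamma_{n'}$, where $w_0$ is an integer to be chosen subject to

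$$|w_0|\gamma_{n'}<C_0\nu_k. \tag{15}$$

The increment of $\pi_j$ is $b_j\rho_{j,k+1}\ell_j^t+w_j\gamma_{j-1}\mu_j$ for $j\le n'$, and $a_j\ell_j^t-a_j^2\mu_j/2$ for $j>n'$. Also $\ell_j^t=\ell_j^{t'}+(t_j'-t_j)\mu_j$. The new left side of (14) is therefore $\sum_{j\le n'}a_j'\ell_j^{t'}+S(w)$, where $w=(w_0,\dots,w_{n'})$ and

$$S(w)=(a_0-w_0\gamma_{n'})\mu_0+\sum_{j=1}^{n'}\big(a_j'(t_j'-t_j)-w_j\gamma_{j-1}\big)\mu_j+\sum_{j>n'}\frac{a_j^2}2\mu_j .$$

For all admissible $w$ we have $\|S(w)\|\le C\nu_k$. By (11), for large $k_0$ the new coordinate along each $\ell_j^{t'}$ is at most $2\rho_{j,k+1}$ in absolute value. The new coordinate along $\mu_0$ is

$$\Psi(w)=S(w)\big(u(t')\big),$$

where $t'$ also depends on $w$. It remains to arrange that $|\Psi(w)|\le\gamma_0$.

Each of the terms $|a_j'(t_j'-t_j)|$ and $a_j^2/2$ in $S$ is at most $\nu_k$. Hence $|\Psi(0)|\le C_0\nu_k$. Keeping the other digits zero, choose $w_0$ of least absolute value such that $|\Psi|\le\gamma_{n'}$. This choice satisfies (15).

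Now raise a digit $w_j$, $j\geq1$, by one. The coefficient of $\mu_j$ in $S$ decreases by $\gamma_{j-1}$, up to an error of at most $4\nu_{k+1}$. The motion of $u(t')$ changes $\Psi$ by at most $C\nu_k\lambda_{j,k+1}$, which is at most $\nu_{k+1}$ by (11). Since $\gamma_{j-1}\ge24\nu_{k+1}$ and $3/4\le\mu_j(u(t'))\le5/4$, the value of $\Psi$ decreases by an amount in

$$[\gamma_{j-1}/2,\ 3\gamma_{j-1}/2].$$

Suppose that $|\Psi|\le\gamma_j$ when $w_j=0$. Then $\Psi$ changes sign or vanishes between the admissible values $w_j=\pm\lceil2\gamma_j/\gamma_{j-1}\rceil$. So some admissible $w_j$ gives $|\Psi|\le\gamma_{j-1}$. Choosing $w_{n'},\dots,w_1$ in this order yields $|\Psi|\le\gamma_0$. Thus (14) holds at generation $k+1$.

*Step 4: the limit.* The states converge to some $(c,t)$. For $j\le n'$, the point $t_j$ lies in all the selected intervals. By $\mathcal C^1$ convergence of the partial sums, $\sum_j\pi_j\to P(t)$. So (14) gives

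$$\mathcal O\subset\Gamma+\mathcal D\mu_0,$$

where $\mathcal D$ is the set of all sums over $k\ge k_0$ of terms $w_0\gamma_{n'}$ satisfying (15).

If $\sigma>1$ and $k_0$ is large, (12) and (15) force $w_0=0$ at every generation. Then $\mathcal O\subset\Gamma$.

If $\sigma\le1$, there are at most $C(k+1)^{1-\sigma}$ choices of $w_0$ at generation $k$. So $\mathcal D$ is covered by $C^k(k!)^{1-\sigma}$ intervals of length $O(1/k!)$. Since $\log(k+1)!/\log k!\to1$, its upper box dimension is at most $1-\sigma$. The product inequality $\dim_H(X\times Y)\le\dim_HX+\overline{\dim}_BY$ [5, Chapter 7] now gives $n+1\le\dim_H\Gamma+1-\sigma$. This proves (b). □

**Proof of Proposition 4.7.** Choose a rigid pair $(I,u)$ and an independent family of angular forms of weight $\sigma$. Put $J=J(I,u)$, $I^*=I\setminus J$, $V=T_J\cap T_I^\perp$ and $\dim V=n+1$. We may replace $u$ by its projection onto $V$.

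By rigidity, the family extends to $n$ independent angular forms $\ell_j(v)=e_j\cdot G_{i_j}v$. By maximality, their total weight is still $\sigma$. For $i\in I^*$, put

$$z_i=G_iu,\qquad\mu^i(z)=\frac{z_i\cdot z}{\|z_i\|^2},\qquad\text{and let}\quad\mu_j=\mu^{i_j}\circ G_{i_j}.$$

These forms satisfy (6) on $V$, which we identify with $V^*$. Take $f_j$ and $\Gamma$ from Proposition 4.6, with exponents $\alpha_{i_j}$ and with $\varepsilon'$ chosen below. Fix $c>0$ such that

$$\sum_{i\in J}\|G_iv\|\ge3c\|v\|\qquad\text{for all }v\in T_J^\perp. \tag{16}$$

*Step 1: directional derivatives.* For $i\in I^*$, let $\chi_i$ be a smooth cutoff, homogeneous of degree zero. We take it equal to $1$ within an angle $\vartheta$ of $z_i$ and to $0$ beyond $2\vartheta$, with gradient $O(1/\vartheta)$ on the sphere. Define

$$h_i(z)=\|z\|+\chi_i(z)\Big[\mathcal N(z_i)\cdot z-\|z\|+\sum_{j:\,i_j=i}\mu^i(z)f_j\Big(\frac{e_j\cdot z}{\mu^i(z)}\Big)\Big].$$

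On the support of $\chi_i$, the function $\mathcal N(z_i)\cdot z-\|z\|$ is $O(\vartheta^2\|z\|)$ and has gradient $O(\vartheta)$. Hence

$$\|\nabla h_i-\mathcal N\|\le C\vartheta+C(\vartheta)\varepsilon'.$$

Choose $\vartheta$ and then $\varepsilon'$ to make this at most $\varepsilon/3$. By Proposition 4.6(a), $\nabla h_i$ has the modulus of continuity required in H5°($\alpha$).

If $\varepsilon'$ is small, then $\chi_i=1$ near $G_iu(t)$ for all $t\in[-\varepsilon',\varepsilon']^n$. Put $g_0=\sum_{i\in I^*}G_i^T\mathcal N(z_i)$. Since $T_I^\perp=V\oplus T_J^\perp$, formula (7) gives

$$\sum_{i\in I^*}G_i^T\nabla h_i(G_iu(t))=g_0+P(t)+P^\perp(t), \tag{17}$$

with $P^\perp(t)\in T_J^\perp$ of size $O(\varepsilon')$. We also require $\varepsilon'$ to be so small that $\|P^\perp(t)\|\le c$.

*Step 2: smooth potentials.* A $\mathcal C^1$ function on an open set can be approximated by a $\mathcal C^\infty$ function, in value and gradient, within any positive continuous tolerance [7, Chapter 2, §2]. Apply this to $h_i$ on $\mathbb R^s\setminus\{0\}$, with tolerance $(\varepsilon/3)\min\{1,\|z\|\}$. Call the result $\varphi_i(\theta_i+z)$, and set $\varphi_i(\theta_i)=0$. Then H4 holds for $i\in I^*$, with $g_i=\nabla h_i$.

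For $i\in J$, take $\varphi_i(z)=\|z-\theta_i\|$. Fix $\bar x\in\Theta_I$. For $i\notin I$, start from $\|z-\theta_i\|$ and use Lemma 3.2 to make it affine near $G_i\bar x$, changing the gradient by at most $\varepsilon$. Then

$$\nabla F_I(\bar x+v)=\nabla F_I(\bar x)+2L^TLv$$

on a neighborhood of $0$ in $\mathbb R^p$. Let $O$ be a small closed ball of $T_I$, centered at $0$, inside that neighborhood.

*Step 3: segments of minimizers.* Choose a sequence $(v_k,t^k)$ in $O\times[-\varepsilon',\varepsilon']^n$ that accumulates at every point of this set. Put

$$x_k=\bar x+v_k+s_ku(t^k),$$

where the $s_k>0$ are small and decrease rapidly to zero. For $i\in J$ we have $G_ix_k=\theta_i$. For $i\notin I$, the potential $\varphi_i$ is affine near $G_ix_k$. For each $i\in I^*$, the points $G_ix_k=\theta_i+s_kG_iu(t^k)$ are distinct, differ from $\theta_i$, and tend to $\theta_i$.

Let $\kappa$ be the largest number for which

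$$Q(v)=\|Lv\|^2-\kappa\sum_{i\in I^*}\|G_iv\|^2$$

is nonnegative on $T_J$. Then $Q$ vanishes on a line of $T_J$.

For $i\in I^*$, apply Lemma 3.2 in disjoint balls around the points $G_ix_k$, with closures avoiding $\theta_i$. Near $G_ix_k$, replace $\varphi_i$ by its tangent affine function minus $\kappa\|z-G_ix_k\|^2$, changing the gradient by at most $2^{-k}\varepsilon/3$. The balls accumulate only at $\theta_i$. So the new potentials are continuous, smooth off $\theta_i$ and $\varepsilon$-close to the norm, and they satisfy H4 with the same $g_i$.

Let $z\in T_J^\perp$ with $\|z\|\le2c$, and put $\xi=\nabla F_J(x_k)+z$. Write a small vector as $v=v'+v''$, with $v'\in T_J$ and $v''\in T_J^\perp$. By (16),

$$F(x_k+v)-F(x_k)-\xi\cdot v=Q(v)+\sum_{i\in J}\|G_iv\|-z\cdot v\ \ge\ Q(v')+(c-C\|v\|)\|v''\|.$$

The left side is thus nonnegative for small $v$. It vanishes along the null line of $Q$ in $T_J$. Hence $\xi\in\Xi$.

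*Step 4: the closure.* Pass to subsequences along which $(v_k,t^k)$ converges to a prescribed point $(v,t)$. By H4 and (17), $\overline\Xi$ contains

$$\nabla F_I(\bar x)+g_0+2L^TLv+P(t)+P^\perp(t)+z$$

for all $z\in T_J^\perp$ with $\|z\|\le2c$. Since $\|P^\perp(t)\|\le c$, it contains a translate of

$$2L^TL\,O+\Gamma+\{z\in T_J^\perp:\|z\|\le c\}.$$

By H1, $\Pi_{T_I}L^TL$ is invertible on $T_I$. So $(v,w,z)\mapsto2L^TLv+w+z$ is an isomorphism from $T_I\times V\times T_J^\perp$ onto $\mathbb R^p$. Therefore

$$\dim_H\overline\Xi\ge p-n-1+\dim_H\Gamma,$$

and $\overline\Xi$ has nonempty interior whenever $\Gamma$ does. Proposition 4.6(b) completes the proof. □

REMARK 2. Whenever Proposition 4.7 applies, the nonstrict minimizers are placed along a single sequence of points. The size of the closure comes from the image of the gradient of $\sum_{i\in I^*}h_i\circ G_i$. In the terminology of [8], this image is the hedgehog with that support function.
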